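# The Price of a Decay Function: Tight Memory Bounds for Time-Adaptive Heavy Hitters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stream summaries often discount old data by a decay function. Exponential decay is free: pre-emphasis, as used in Ada-Sketches, achieves error $\epsilon$ in $O(1/\epsilon)$ words. For other decays, the general method passes through sliding windows and pays a logarithmic factor. We determine the true cost of every decay function with values in $[1/N,1]$ over at most $N$ time steps. It is governed by one number $\kappa$, which we call the price of the decay.

For every such decay, monotone or not, $\Theta(\kappa/\epsilon)$ words are necessary and sufficient to answer all time-adaptive point queries deterministically. The same is true of finding each decayed heavy hitter with constant probability. We also extend the Misra–Gries algorithm to all these decays, with exactly the optimal number of tracked items.

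For log-convex and Gaussian decays we compute $\kappa$ up to constants. For in-order streams, we show that a bank of pre-emphasis functions then estimates all decayed counts in optimal space. With decays truncated below at $1/N$, the price is $\Theta(\sqrt{\log N})$ for Gaussian and stretched exponential decay, and $\Theta(\log N)$ for polynomial decay.

## 1. INTRODUCTION AND MOTIVATION

A click from the last hour says more about a user than a click from last year. A summary with limited memory should therefore favor the recent past, and the application should decide how quickly the past fades.

Shrivastava, König and Bilenko [15] gave a simple way to do this. Their Ada-Sketch multiplies an update at time $t$ by an increasing *pre-emphasis* $f(t)$ and removes that factor at query time. It needs no extra counters. However, the ratio $f(t)/f(t')$ between two updates is fixed forever. Two clicks an hour apart cannot differ greatly in importance today and be nearly interchangeable next year. If importance is to depend only on age, $f$ must be exponential.

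This leaves a basic question. *Given a rule for forgetting, how much memory does it require, and when is pre-emphasis the best way to implement it?* Cohen and Strauss [4] began the comparison of decay functions for a single sum. For frequent items, optimal bounds are known for exponential decay [5] and for fixed-size windows [11]. We know of no earlier result that determines the cost of a general decay.

The difficulty is that a summary must keep items that are light now but will become heavy as their competitors fade. We show that this is the only obstacle.

**Our Contributions:** We define the price $\kappa$ of any weighting of the past with values in $[1/N,1]$. We prove the following for $\epsilon\le 1/12$, in the model of Section 2.1.

1. *Lower bound.* Finding heavy hitters takes $\Omega(\kappa/\epsilon)$ words, even with randomization (Theorem 1).
2. *A deterministic algorithm for every weighting.* A balanced form of Misra–Gries tracks exactly as many items as can be waiting to become heavy (Theorem 2). For the (item, time) queries of [15], it uses the optimal $O(\kappa/\epsilon)$ words (Corollary 1).
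3. *A randomized algorithm for every weighting.* With $O(\kappa/\epsilon)$ words, each decayed heavy hitter is found and estimated within 10%, with probability 0.98 (Theorem 3).
4. *Optimality of pre-emphasis.* For log-convex decays, $\kappa$ is, up to constants, the number of nearly exponential pieces of the decay. For these and for Gaussian decay, $O(\kappa)$ pre-emphasized summaries estimate all decayed counts of an in-order stream, deterministically and in optimal space (Theorems 4 and 5).

## 2. REVIEW

### 2.1 Notation

Items come from $\{1,\dots,n\}$ and timestamps from $\{0,\dots,T\}$. Updates are positive, and $c_i^t$ is the total increment received so far for item $i$ with timestamp $t$. A stream is *in order* if its timestamps never decrease.

A *weighting* gives timestamp $t$ the weight $G(t,\tau)$ at each time $\tau\ge t$. A *decay function* $g$ is the case $G(t,\tau)=g(\tau-t)$. Define

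$$x_i(\tau)=\sum_{t\le\tau}c_i^t\,G(t,\tau),\qquad X(\tau)=\sum_i x_i(\tau).$$

The *share* of item $i$ is $x_i(\tau)/X(\tau)$. The item is *$\epsilon$-heavy* at $\tau$ if its share exceeds $\epsilon$. We consider two guarantees at the current time $\tau$:

$$\text{point queries:}\qquad |\hat c_i^t-c_i^t|\le \epsilon X(\tau)/G(t,\tau), \tag{1}$$

$$\text{decayed counts:}\qquad |\hat x_i(\tau)-x_i(\tau)|\le\epsilon X(\tau). \tag{2}$$

For $G=f(t)/f(\tau)$, guarantee (1) is the weighted-sum bound that underlies Theorem 1 of [15].

Throughout, $N$ is a large integer, and

$$1/N\le G\le 1,\qquad T\le N,\qquad 1/\epsilon\le N.$$

A decay that falls lower is replaced by $\max(g,1/N)$. On a stream of total size $M$, this changes each decayed count by at most $M/N$.

A word has $\Theta(\log N)$ bits. Whenever we count words, increments are integers, $M\le N^c$, and $N^2\le n\le N^c$, for a fixed $c\ge3$. We measure the memory kept between updates, and do not charge for $G$ or for tables that depend only on $G$. The stream does not depend on the algorithm's coins.

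### 2.2 Misra–Gries

The algorithm of [13] keeps $k$ counters. When $k+1$ are nonzero, it subtracts the smallest from all of them. An item bears at most a $1/(k+1)$ fraction of each subtraction, and hence of the total. Thus $k=\lceil1/\epsilon\rceil-1$ counters give (2) when there is no decay.

### 2.3 Existing Methods for Time Decay

Ada-Sketches [15] and the earlier forward decay model [7] handle weightings $f(t)/f(\tau)$ by rescaling updates. Hokusai [12] keeps one sketch per timestamp and shrinks it with age.

Any nonincreasing decay is a mixture of sliding windows [4]. The variable-window summary of Lee and Ting [11] therefore gives (2) in $O(\epsilon^{-1}\log N)$ words for in-order unit updates. Out-of-order streams are treated in [6], with further logarithmic factors. Other work treats single sums under polynomial decay [4], clustering [1], and frequency moments [14].

### 2.4 Shortcomings of Existing Methods

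Rescaling covers only one shape of age-based decay. The reduction to windows charges every decay the same amount, and does not tell us when that amount is necessary. Neither covers general non-monotone weightings, such as those that stress the same hour of earlier days.

## 3. THE PRICE OF A WEIGHTING

Stop the stream at time $u$, with total size $w_t$ at each timestamp $t\le u$. Let $X_w(\tau)=\sum_{t\le u}w_tG(t,\tau)$. We add up the largest share that each timestamp will ever have:

$$\kappa=\max_{0\le u\le T}\ \max_{w\ge0,\,w\ne0}\ \sum_{t\le u}w_t\,\sigma_w(t),\qquad \sigma_w(t)=\max_{u\le\tau\le T}\frac{G(t,\tau)}{X_w(\tau)}. \tag{3}$$

The inner sum is a *total sensitivity* in the sense of Langberg and Schulman [10]. It also measures the overhead of multi-objective sampling [2]. We always have $1\le\kappa\le T+1$, and a single pre-emphasis has $\kappa=1$.

Call an item *pending* at time $u$ if, with no further arrivals, it is $\epsilon$-heavy at some $\tau\in[u,T]$. Let $k_\epsilon$ be the largest possible number of pending items, over all $u$ and all nonnegative real counts on any number of items.

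**LEMMA 1.** *For $\epsilon\le1/2$, we have $\kappa/(8\epsilon)\le k_\epsilon<\kappa/\epsilon$. The lower bound is witnessed by items with one update each, whose sizes are within a factor $N$ of one another.*

PROOF. Given any counts, put $w_t=\sum_i c_i^t$. A pending item has $\sum_t c_i^t\sigma_w(t)>\epsilon$. These sums total at most $\kappa$, which gives the upper bound.

For the lower bound, take $u$ and $w$ attaining (3), and let $m=\lceil\kappa/(4\epsilon)\rceil$. Draw $t_1,\dots,t_m$ independently, choosing $t$ with probability $w_t\sigma_w(t)/\kappa$. Give item $j$ one update of size $1/\sigma_w(t_j)$ at time $t_j$. The sizes are within a factor $N$ because $1/N\le G\le1$. For every $\tau\ge u$, we have $\mathbb E\,x_j(\tau)=X_w(\tau)/\kappa$.

Condition on $t_j$, and let $\tau_j$ attain the maximum in $\sigma_w(t_j)$. Then $x_j(\tau_j)=X_w(\tau_j)$. By Markov's inequality, with probability at least $1/2$ the other items contribute at most

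$$2(m-1)X_w(\tau_j)/\kappa<X_w(\tau_j)/(2\epsilon).$$

In that event, the share of $j$ exceeds $1/(1+1/(2\epsilon))\ge\epsilon$. Some outcome therefore has at least $m/2$ pending items. □

Note that deleting items only increases the shares of those that remain.

**THEOREM 1.** *Let $\epsilon\le1/12$. A randomized algorithm needs $\Omega(\kappa/\epsilon)$ words, even on in-order streams, if at each given time it does any one of the following:*

*(a) lists at most $3/\epsilon$ items, including each $\epsilon$-heavy item with probability at least $2/3$;*

*(b) satisfies (1) for all $(i,t)$ simultaneously, with probability at least $2/3$;*

*(c) satisfies (2) for all $i$ simultaneously, with probability at least $2/3$.*

PROOF. Apply Lemma 1 with $6\epsilon$, and keep $k=\lceil\kappa/(48\epsilon)\rceil$ pending updates. Scale the smallest size to 1 and round all sizes up. Update $j$, made at time $t_j$, still has share greater than $3\epsilon$ at some $\tau_j\ge u$. The total size is at most $kN\le N^3$.

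Give the updates independent uniform names $z_1,\dots,z_k\in\{1,\dots,n\}$. Take the memory state $S$ at time $u$, and let time run to $\tau_j$ with no arrivals. In each case we obtain a list of at most $3/\epsilon$ names that contains $z_j$ with probability at least $2/3$:

- In case (a), use the algorithm's list.
- In case (c), take the $\lfloor1/\epsilon\rfloor$ largest estimates. The estimate of $z_j$ exceeds $2\epsilon X(\tau_j)$, and only $\epsilon$-heavy items can have such estimates.
- In case (b), do the same with the numbers $\hat c_i^{t_j}G(t_j,\tau_j)$.

Fano's inequality for lists gives $I(z_j;S)\ge\frac23\log_2(\epsilon n/3)-1=\Omega(\log N)$. Since the names are independent, $H(S)\ge\sum_jI(z_j;S)=\Omega(k\log N)$. If the algorithm has free access to random bits, condition on them throughout. □

## 4. OUR PROPOSAL: SUMMARIES FOR EVERY WEIGHTING

Both algorithms in this section accept late updates, and neither requires monotone weights.

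### 4.1 Short Detour: Balancing

A Misra–Gries subtraction works because no item dominates the discarded mass. With decay, a subtraction that is even today may be very uneven tomorrow. We need one that stays even at all future times.

**LEMMA 2.** *Take $k_\epsilon+1$ items with nonzero counts at timestamps up to $u$. Let $v_j(\tau)$ be their decayed counts. There is a nonzero vector $\lambda\ge0$ such that*

$$\lambda_jv_j(\tau)\le\epsilon\sum_l\lambda_lv_l(\tau)\qquad\text{for all $j$ and all }\tau\in[u,T]. \tag{4}$$

PROOF. For $\lambda$ in the probability simplex, define

$$s_j(\lambda)=\max_{u\le\tau\le T}\frac{v_j(\tau)}{\sum_l\lambda_lv_l(\tau)},\qquad \Phi(\lambda)_j=\frac{1/s_j(\lambda)}{\sum_l1/s_l(\lambda)}.$$

All $v_j(\tau)$ are positive, so $\Phi$ maps the simplex continuously to itself. By Brouwer's theorem it has a fixed point $\lambda$. At that point, $\lambda_js_j(\lambda)$ has the same value $\theta$ for every $j$.

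Multiply the counts of item $j$ by $\lambda_j$. The largest future share of every item is now exactly $\theta$. If $\theta>\epsilon$, then $k_\epsilon+1$ items are pending, which is impossible. Hence $\theta\le\epsilon$, which is (4). □

Equalizing importance through a fixed point is familiar from Lewis weights [3]. Here we use it to decide what to discard.

### 4.2 Balanced Misra–Gries

The counter of a tracked item is a history $(\hat c_i^t)_t$.

**Algorithm 1** *Balanced Misra–Gries*

```
Update (i, t, c), at current time u ≥ t:
    add c to entry t of counter i
    if k_ε + 1 counters are nonzero:
        solve the linear system (4) for the stored histories
        scale the solution so that max_j λ_j = 1
        multiply counter j by 1 − λ_j, for every j

Query for item i at time τ:
    return the decayed count of its stored history (0 if untracked)
```

#### 4.2.1 Analysis

**THEOREM 2.** *For every weighting, Algorithm 1 tracks at most $k_\epsilon$ items between updates. For all items and at all times,*

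$$x_i(\tau)-\epsilon X(\tau)\le\hat x_i(\tau)\le x_i(\tau).$$

*Any deterministic algorithm with this guarantee for arbitrary integer increments has at least $\binom{n}{k_\epsilon}$ memory states.*

PROOF. Lemma 2 shows that a subtraction is always available, and each subtraction empties a counter. Counters are only scaled down, which gives the upper estimate.

Fix $\tau$. Every subtraction so far took place at a time $u\le\tau$, so (4) applies to it at $\tau$. Thus item $i$ lost at most an $\epsilon$ fraction of the weight removed, measured at $\tau$. The total weight removed is at most $X(\tau)$, which gives the lower estimate.

For the last claim, take counts with $k_\epsilon$ pending items and no others. Heaviness is a strict inequality, so we may make the counts rational and then integral. Assign any set of $k_\epsilon$ names to these items, and let time run with no arrivals. The names that ever receive a positive estimate are exactly that set. Different sets must therefore give different states. □

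**COROLLARY 1.** *For every weighting and $\epsilon\le1/12$, the optimal space for guarantee (1) on all pairs $(i,t)$ is $\Theta(\kappa/\epsilon)$ words. It is attained deterministically.*

PROOF. Run Algorithm 1 with accuracy $\epsilon/2$, treating each pair $(i,t)$ as an item. Each counter is now one number. Dividing the guarantee of Theorem 2 by $G(t,\tau)$ gives half the error allowed in (1).

After each subtraction, round counters down to multiples of $1/(2N^{c+2})$, so that each fits in $O(1)$ words. A pair loses at most $1/(2N^2)\le\epsilon/(2N)$ to rounding in total. This is within the other half of the error, because $X(\tau)\ge1/N$ on a nonempty stream. Lemma 1 and Theorem 1(b) complete the proof. □

**Remarks on Theorem 2:** Without decay, $k_\epsilon=\lceil1/\epsilon\rceil-1$, so the theorem recovers the exact size of Misra–Gries.

For decayed counts, the theorem minimizes the number of tracked items, but a history may occupy many words. Exponential histograms [8] are the usual way to compress one. Section 4.3 and Section 5 give different algorithms that minimize total words.

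### 4.3 Double-or-Drop Sampling

The second summary is a set of *tokens* $(i,t,w)$. The value of a token at time $\tau$ is $wG(t,\tau)$, and $\hat X(\tau)$ is the total value of the stored tokens. At time $u$, a token is *faint* if its value is at most $\eta\hat X(\tau)$ for every $\tau\in[u,T]$. We set $\delta=1/300$ and $\eta=\epsilon\delta^2/200$.

**Algorithm 2** *Double-or-Drop*

```
Update (i, t, c):
    store the token (i, t, c)
    while some token is faint:
        toss a fair coin to either double its size or delete it

Query for a set S of items at time τ:
    return the total value at τ of the tokens of S
```

Resampling against the current sample follows the resparsification method of Kyng, Pachocki, Peng and Sachdeva [9].

#### 4.3.1 Analysis

Write $x_S=\sum_{i\in S}x_i$.

**THEOREM 3.** *For every weighting, Algorithm 2 can be run in $O(\kappa/\epsilon)$ words. For each fixed $\tau$ and $S$, with probability at least $0.99$,*

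$$|\hat x_S(\tau)-x_S(\tau)|\le0.1\sqrt{\epsilon\,x_S(\tau)X(\tau)}. \tag{5}$$

*Consequently, for $\epsilon\le1/12$, problem (a) of Theorem 1 takes $\Theta(\kappa/\epsilon)$ words.*

**Intuition Behind the Proof:** A token may be resampled many times. Its size doubles each time, so its contributions to the variance form a geometric series, and the number of rounds does not matter.

PROOF. When the loop ends, every token, viewed as a separate item, is pending at level $\eta$. By Lemma 1 there are fewer than $\kappa/\eta$ tokens.

Fix $\tau$ and omit it from the notation. Let $Z_S$ be the value of the stored tokens of $S$, plus the value of the updates to $S$ that are still to arrive by time $\tau$. Arrivals leave $Z_S$ unchanged and tosses are fair. Thus $Z_S$ is a nonnegative martingale that starts at $x_S$ and ends at $\hat x_S$.

Let $Z$ be this martingale for the set of all items. Stop the process if $Z$ exceeds $X/\delta$. By the maximal inequality for nonnegative martingales, this happens with probability at most $\delta$. Before stopping, every tossed token has value at most $\eta\hat X\le\eta Z\le B$, where $B=\eta X/\delta$.

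Consider an update of initial value $y$, and number its tosses $r=0,1,\dots$. Toss $r$ occurs with probability at most $2^{-r}$, and only if $2^ry\le B$. It changes the token's value by $\pm2^ry$. The update therefore contributes at most

$$\sum_{r:\,2^ry\le B}2^ry^2\le2By$$

to the variance. Martingale increments are orthogonal, so the stopped $Z_S$ has variance at most $2Bx_S$. By Chebyshev's inequality, its error exceeds $\sqrt{2Bx_S/\delta}=0.1\sqrt{\epsilon x_SX}$ with probability at most $\delta$.

The maximal inequality, applied to sizes instead of values, also shows that no size exceeds $N^c/\delta$, except with probability $\delta$. We abort in that case, so tokens take $O(1)$ words. The total failure probability is at most $3\delta=0.01$.

Finally, list the items with $\hat x_i>0.8\,\epsilon\hat X$. There are at most $1.25/\epsilon$ of them. For a heavy item $i$, (5) puts both $\hat x_i$ and $\hat X$ within 10% of their true values with probability at least $0.98$. Since $0.9/1.1>0.8$, the item is then listed. Theorem 1(a) gives the matching lower bound. □

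**Remarks on Theorem 3:** A majority vote over $O(\log(1/\epsilon))$ copies lists all heavy items simultaneously with probability 0.99. Replacing $\epsilon$ by $\epsilon^2$ gives (2) for each fixed item in $O(\kappa/\epsilon^2)$ words. The next section obtains (2) in $O(\kappa/\epsilon)$ words for many natural decays.

## 5. RANGE QUERIES AND BANKS OF PRE-EMPHASES

In this section the stream is in order. We run several pre-emphasized summaries, each of which supports time ranges. At query time, each summary is responsible for the timestamps on which its pre-emphasis resembles the desired decay.

The first ingredient adapts the snapshot idea of [11] to a growing total.

**LEMMA 3.** *Consider an in-order stream of at most $N^c$ updates, with real sizes between $2^{-\mathrm{poly}(N)}$ and $2^{\mathrm{poly}(N)}$. Let $V$ be its current total size. In $O(1/\epsilon)$ words, one can deterministically maintain a list of updates that matches every item's total over every prefix $[0,t]$ to within $\epsilon V$.*

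PROOF. Let $\gamma$ be a small constant multiple of $\epsilon$. A *filter* of capacity $U$ processes input of total size at most $U$. It rounds each size down to a multiple of $\gamma U/N^c$ and passes it to a Misra–Gries table with $\lceil1/\gamma\rceil$ counters. If the updated counter is then at least $\gamma U$, the filter clears it and outputs its contents, with the timestamp of the current input.

A filter outputs at most $1/\gamma$ updates. On any prefix, an item's output falls short of its input by at most $3\gamma U$. Rounding, subtractions, and the amount left in the counter each account for at most $\gamma U$.

Keep a nondecreasing power of two $U$ with $V\le U\le4V$, using a floating-point upper estimate of $V$. When an arrival forces $U$ to grow, start a new filter and feed it the old output list. Then discard the old filter and continue with that arrival. The prefix errors of successive filters add up to at most

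$$3\gamma(U+U/2+\cdots)\le24\gamma V.$$

Every stored size is a polynomially bounded integer multiple of the current unit, so it takes $O(1)$ words. □

A *bank* for $G$ is a collection of channels. Channel $j$ has a pre-emphasis $f_j(t)\ge0$, a de-emphasis $d_j(\tau)\ge0$, and query-time corrections $\psi_{j,\tau}(t)$. With the convention $\psi_{j,\tau}(\tau+1)=0$, we require, for all $t\le\tau$ and all $j$,

$$G(t,\tau)=\sum_jd_j(\tau)f_j(t)\psi_{j,\tau}(t), \tag{6}$$

$$\sum_jd_j(\tau)f_j(t)\le4\,G(t,\tau), \tag{7}$$

$$\sum_{t\le\tau}|\psi_{j,\tau}(t)-\psi_{j,\tau}(t+1)|\le30. \tag{8}$$

Nonzero values of $f_j$ must lie in the range allowed by Lemma 3. Channel $j$ is *live* at $u$ if $f_j(t)>0$ for some $t\le u$ and $d_j(\tau)>0$ for some $\tau\ge u$. The *width* of the bank is the largest number of channels live at one time.

**LEMMA 4.** *If $G$ has a bank of width $r$, then $\kappa\le120r$. Moreover, (2) can be guaranteed deterministically on in-order streams in $O(r/\epsilon)$ words.*

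PROOF. For each live channel, apply Lemma 3 with accuracy $\epsilon/120$ to the updates multiplied by $f_j(t)$. Let $V_j$ be the total size of that stream. By (7), $\sum_jd_j(\tau)V_j\le4X(\tau)$.

To estimate $x_i(\tau)$, weight the listed updates of $i$ in channel $j$ by $d_j(\tau)\psi_{j,\tau}(t)$, and add over the channels. By (6), (8) and summation by parts, the error is at most

$$\sum_j30\,d_j(\tau)\,\frac{\epsilon V_j}{120}\le\epsilon X(\tau).$$

For the bound on $\kappa$, take any $u$ and $w$ in (3), and put $V_j=\sum_tw_tf_j(t)$. Condition (8) gives $|\psi_{j,\tau}|\le30$. For $\tau\ge u$, therefore,

$$\frac{w_tG(t,\tau)}{X_w(\tau)}\le120\sum_{j\text{ live},\ V_j>0}\frac{w_tf_j(t)}{V_j}.$$

The right side does not depend on $\tau$, and its sum over $t$ is at most $120r$. □

### 5.1 Analysis for Log-Convex Decays

A decay is *log-convex* if $g(a)^2\le g(a-1)g(a+1)$, so that its rate of forgetting never increases. Truncation at $1/N$ preserves this property. Let $\varphi$ be the piecewise linear interpolation of $\ln g$ on $[0,T]$, which is convex. Define the *bend* of an interval by

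$$J(x,y)=\frac{\varphi(x)+\varphi(y)}2-\varphi\Big(\frac{x+y}2\Big).$$

Let $b(g)$ be the largest number of intervals with disjoint interiors and bend at least 1. An exponential has $b=0$.

**THEOREM 4.** *Every log-convex decay has $\kappa=\Theta(1+b(g))$, with absolute constants. For $\epsilon\le1/12$, the optimal space for guarantee (2) on all items of an in-order stream is $\Theta((1+b(g))/\epsilon)$ words. It is attained deterministically by a bank of exponential pre-emphases.*

**Intuition Behind the Proof:** Between bends, one exponential follows the decay closely. Each bend, in turn, lets one more burst become dominant later. Cohen and Strauss [4] used bursts of this kind for sums under polynomial decay.

PROOF. For $x<y$, we have

$$J(x,y)=\tfrac12\int_x^y\min(z-x,\,y-z)\,\varphi''(dz),$$

where $\varphi''$ is a nonnegative measure. Hence the bend of an interval is at least the sum of the bends of any subintervals with disjoint interiors.

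*Upper bound.* From left to right, cut $[0,T]$ into intervals $I_1,\dots,I_r$ of bend exactly 1, except that the last may have smaller bend. Assign each common endpoint to one side. Then $r\le b+1$.

Let $\ell_j$ be a supporting line of $\varphi$ at the midpoint $m_j$ of $I_j$, and let $E_j=\varphi-\ell_j$. This function is convex and nonnegative, and vanishes at $m_j$. Its values at the ends of $I_j$ sum to at most 2, so $E_j\le2$ on $I_j$.

Factor $e^{\ell_j(\tau-t)}=d_j(\tau)f_j(t)$ with $f_j$ exponential, and put

$$\psi_{j,\tau}(t)=e^{E_j(\tau-t)}\,\mathbf 1[\tau-t\in I_j].$$

Then (6) holds. On its supporting interval, $\psi_{j,\tau}$ is convex and at most $e^2$. Its variation is thus at most $4e^2<30$, which gives (8).

For $a\in I_h$ with $h\ne j$, there are $|j-h|-1$ intervals of bend 1 between $m_j$ and $a$. Therefore

$$E_j(a)\ge2J(m_j,a)\ge2(|j-h|-1).$$

It follows that $\sum_je^{\ell_j(a)}\le g(a)\big(3+2/(e^2-1)\big)\le4g(a)$, which is (7). Lemma 4 now gives both upper bounds.

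*Lower bound.* Take $b$ intervals of bend at least 1, numbered from left to right. Each has an integer in its interior, since $\varphi$ is linear between integers. So the span of two consecutive intervals contains an even integer. For $1\le q\le\lfloor(b+1)/3\rfloor$, choose an even integer $s_q$ in the span of intervals $3q-2$ and $3q-1$. Interval $3q$ separates $s_q$ from $s_{q+1}$, and hence $J(s_p,s_q)\ge|p-q|$.

Let $u=\lfloor T/2\rfloor$, and place a burst of size $g(s_p)^{-1/2}$ at timestamp $u-s_p/2$ for each $p$. At time $u+s_q/2$, burst $p$ has value

$$\frac{g((s_p+s_q)/2)}{\sqrt{g(s_p)}}=\sqrt{g(s_q)}\;e^{-J(s_p,s_q)}\le\sqrt{g(s_q)}\;e^{-|p-q|},$$

with equality for $p=q$. The share of burst $q$ is then at least $(e-1)/(e+1)$. Together with $\kappa\ge1$, this gives $\kappa=\Omega(1+b)$. Theorem 1(c) gives the space bound. □

**Remarks on Theorem 4:** The proof shows that $e^{-2}g\le\sum_je^{\ell_j}\le4g$. So a log-convex decay can be handled in $O(1/\epsilon)$ words only if it is within a constant factor of a sum of $O(1)$ exponentials.

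### 5.2 Analysis for Gaussian Decay

Gaussian decay is not log-convex. It has an optimal bank whose pre-emphases are bumps.

**THEOREM 5.** *Let $T=N$, $1\le W\le\sqrt N$, and $g(a)=\max(e^{-a^2/W^2},1/N)$. Then $\kappa=\Theta(\sqrt{\log N})$. For $\epsilon\le1/12$, the optimal space for guarantee (2) on all items of an in-order stream is $\Theta(\epsilon^{-1}\sqrt{\log N})$ words, attained deterministically.*

PROOF. Let $A=W\sqrt{\ln N}$. For each integer $j$, put

$$f_j(t)=d_j(t)=e^{-2(t/W-j)^2}\,\mathbf 1[\,|t-jW|\le A+W\,].$$

Write $p=(t+\tau)/(2W)$. Whenever both indicators equal 1,

$$d_j(\tau)f_j(t)=e^{-(\tau-t)^2/W^2}\,e^{-4(p-j)^2}.$$

Let $\psi_{j,\tau}(t)=e^{4(p-j)^2}$ when $-\frac12\le p-j<\frac12$ and $\tau-t\le A$, and let it be zero otherwise. Both indicators equal 1 on this interval of $t$. Add one more channel with $f=1$, $d=1/N$ and $\psi=\mathbf 1[\tau-t>A]$.

Then (6) holds. Condition (7) follows from $\sum_je^{-4(p-j)^2}\le1+\sqrt\pi/2<2$. Each correction has variation at most $4e$, which gives (8). A bump that is live at $u$ has $|u-jW|\le A+W$, so the width is $O(\sqrt{\log N})$. Lemma 4 gives both upper bounds.

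For the lower bound, let $D=\lceil W\rceil$, $k=\lfloor\sqrt{\ln N}/4\rfloor$ and $u=kD$. For $0\le i\le k$, place a burst of size $e^{2kiD^2/W^2}$ at timestamp $u-iD$. At time $u+(k-j)D$, where $0\le j\le k$, all ages are at most $2kD\le A$. Burst $i$ then has value

$$\exp\!\Big(\frac{D^2}{W^2}\big(2kj-k^2-(i-j)^2\big)\Big).$$

So burst $j$ has share at least $(e-1)/(e+1)$, and $\kappa=\Omega(k+1)$. Theorem 1(c) completes the proof. □

## 6. EVALUATION ON COMMON DECAYS

We now evaluate the price of several standard decays. Take $T=N$ and $\log_2N\le W\le\sqrt N$, and write $y=1+a/W$. All decays are truncated below at $1/N$. The exponents $\alpha>0$ and $0<\beta<1$ are fixed.

**Table 1: Prices of common decays.**

| Decay | $g(a)$ before truncation | Price $\kappa$ |
|---|---|---|
| Exponential | $e^{-a/W}$ | $\Theta(1)$ |
| Gaussian | $e^{-a^2/W^2}$ | $\Theta(\log^{1/2}N)$ |
| Stretched exponential | $e^{1-y^\beta}$ | $\Theta(\log^{1/2}N)$ |
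| Log-normal type | $e^{1-\ln^2(ey)}$ | $\Theta(\log^{3/4}N)$ |
| Polynomial | $y^{-\alpha}$ | $\Theta(\log N)$ |
| Sliding window | $\mathbf 1[a<W]$ | $\Theta(\log N)$ |

**Log-convex rows.** Split the ages before truncation into ranges $2^j\le y\le2^{j+1}$. On each range with $j\ge1$, the quantity $y^2\,d^2(\ln g)/dy^2$ has a fixed order of magnitude $D_j$. A subinterval covering a fraction $\theta$ of the range has bend $\Theta(D_j\theta^2)$, up to an interpolation error of $O(W^{-2})$.

So the range holds $O(\sqrt{D_j})$ intervals of bend 1, and $\Omega(\sqrt{D_j})$ once $D_j$ is large. If $D_j$ is a positive constant, a constant number of consecutive ranges have total bend at least 1. At most one interval crosses each boundary, including the point of truncation. Theorem 4 now gives the entries:

- Exponential decay has $D_j=0$, and only the truncation bends.
- Stretched exponential decay has $D_j=\Theta(2^{\beta j})$, up to $D_j=\Theta(\log N)$.
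- Log-normal type decay has $D_j=\Theta(j)$, over $\Theta(\sqrt{\log N})$ ranges.
- Polynomial decay has $D_j=\Theta(1)$, over $\Theta(\log N)$ ranges.

**Sliding window.** Place size $2^j$ at age $j$, for $0\le j<\lfloor\log_2N\rfloor$. Just before it leaves the window, each burst has share at least $1/2$. Hence $\kappa=\Omega(\log N)$.

Conversely, let $g$ be any nonincreasing decay, and put $P_t=\sum_{t'\ge t}w_{t'}$. The share of timestamp $t$ is at most $w_t/\max(P_t,P_0/N)$. Therefore

$$\kappa\le\int_0^{P_0}\frac{dz}{\max(z,P_0/N)}=1+\ln N.$$

**Observations:** For polynomial decay, the $O(\epsilon^{-1}\log N)$ bound of the window-based approach cannot be improved by any algorithm. For Gaussian and stretched exponential decay, it is too large by a factor of $\sqrt{\log N}$, which Theorems 4 and 5 remove.

## 7. CONCLUSIONS

For weights in $[1/N,1]$, the memory cost of forgetting is set by how many items can be waiting to become heavy. This determines the optimal space for time-adaptive point queries, and for finding each heavy hitter, under every weighting. For log-convex and Gaussian decays, a bank of pre-emphases attains the optimum for all decayed counts.

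Two questions remain. For an arbitrary weighting, we have not determined the exact dependence on $\epsilon$ of the number of words needed for guarantee (2). We have also not optimized update time: Algorithm 1 solves a linear program at each subtraction, and Algorithm 2 examines all future query times.
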